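\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\title{The number and the perimeters of locally maximal\\ convex equilateral small polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polygon of unit diameter is said to be small. Among convex equilateral small $n$-gons, the perimeter can have local maxima that are not global, but only isolated examples are known. In this paper, we prove that there are asymptotically $\pi^2 2^n/(256n^2)$ locally maximal $n$-gons, and that every one of them is within $\pi^3/(2n^3)+O(1/n^5)$ of the maximal perimeter. The constant is sharp, and we find the limiting distribution of the perimeters. In particular, for $n=2^s\ge16$, the $n$-gon of Bingane and Audet is always locally maximal, and asymptotically $\pi^4 2^n/(24n^5)$ local maxima are longer.
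\end{abstract}

\section{Introduction}
A polygon is \emph{small} if the largest distance between two of its vertices is one, and \emph{equilateral} if its sides have a common length. The pairs of vertices of a small polygon at distance one are its \emph{diameters}, and they form the edges of its \emph{diameter graph}. Write $L(\geo{P})$ for the perimeter of $\geo{P}$. By the work of Reinhardt~\cite{reinhardt}, Vincze~\cite{vincze}, and Datta~\cite{datta},
\begin{itemize}
\item every convex small $n$-gon has perimeter at most $\ub{L}_n:=2n\sin\frac{\pi}{2n}$;
\item this bound is attained, by equilateral polygons, exactly when $n$ is not a power of $2$;
\item in a longest convex equilateral small $n$-gon, every vertex lies on a diameter.
\end{itemize}

Audet, Hansen, Messine, and Perron~\cite{audet} found the longest convex equilateral small octagon $\geo{H}_8$ in 2004. For $n=2^s\ge16$, Mossinghoff~\cite{mossinghoff} gave convex equilateral small $n$-gons $\geo{M}_n$ with $\ub{L}_n-L(\geo{M}_n)\sim3\pi^4/n^4$. Bingane and Audet~\cite{bingane} then constructed polygons $\geo{A}_n$ with $\ub{L}_n-L(\geo{A}_n)\sim\pi^4/n^4$, as well as two still longer polygons $\geo{Z}_{32}$ and $\geo{Z}_{64}$.

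Call a convex equilateral small $n$-gon \emph{locally maximal} if no convex equilateral small $n$-gon with sufficiently close vertices is longer. Recently, Ayala Hoffmann and Ayala Coppola~\cite{ayala} gave a sufficient condition for local maximality and verified it by interval arithmetic for $\geo{A}_{16}$, $\geo{A}_{32}$, $\geo{A}_{64}$, $\geo{Z}_{32}$, and $\geo{Z}_{64}$. Thus there are at least two local maxima for $n=32$ and for $n=64$.

These examples have many more diameters than the $n/2$ forced by Vincze's condition. The diameter graphs of $\geo{A}_n$ and $\geo{Z}_{32}$ are trees, while those of $\geo{H}_8$ and $\geo{Z}_{64}$ consist of two trees. This leads us to ask what all the local maxima look like, how many there are, and how short one can be. We answer these questions whether or not $n$ is a power of $2$.

\begin{theorem}\label{thm:structure}
Suppose $n\ge4$, and let $\geo{P}$ be a convex equilateral small $n$-gon. If $\geo{P}$ is locally maximal, then
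\begin{itemize}
\item[(a)] $\geo{P}$ is strictly convex, and its diameter graph has at least $n-2$ edges, no isolated vertex, and at most two components;
\item[(b)] every locally maximal $n$-gon with the same diameter graph, the vertices being labeled in cyclic order, is congruent to $\geo{P}$;
\item[(c)] $\displaystyle \ub{L}_n-L(\geo{P})\le4\arcsin\left(2\sin\frac{\pi}{2n}\right)-\frac{4\pi}{n}=\frac{\pi^3}{2n^3}+O\left(\frac1{n^5}\right)$.
\end{itemize}
In the other direction,
\begin{itemize}
\item[(d)] if the diameter graph of $\geo{P}$ is connected, then $\geo{P}$ is locally maximal.
\end{itemize}
\end{theorem}

For $0<x\le1/2$, put
\[
U_x:=\{(p,q)\in[0,1]^2:2-p^2-q^2\le4x\},\qquad
J(x):=\iint_{U_x}\sqrt{(1-p^2)(1-q^2)}\,dp\,dq.
\]
We can now state the main result.

\begin{theorem}\label{thm:count}
Let $N_n$ be the number of locally maximal $n$-gons up to congruence, and $N_n(x)$ the number of those with $\ub{L}_n-L(\geo{P})\le x\pi^3/n^3$. As $n\to\infty$,
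\[
N_n\sim\frac{\pi^2}{256}\,\frac{2^n}{n^2}
\qquad\text{and}\qquad
N_n(x)\sim\frac{J(x)}{16}\,\frac{2^n}{n^2},
\]
uniformly for $1/n\le x\le1/2$. All but $o(N_n)$ of the locally maximal $n$-gons have exactly $n-2$ diameters and no symmetry.
\end{theorem}

A disconnected diameter graph, as in $\geo{Z}_{64}$, is therefore the rule among local maxima. We also deduce that the constant in Theorem~\ref{thm:structure}(c) is sharp, and we find the asymptotic rank of $\geo{A}_n$ among the local maxima.

Section~\ref{sec:tools} collects the known tools that we need. Theorems~\ref{thm:structure} and~\ref{thm:count} are proved in Sections~\ref{sec:structure} and~\ref{sec:count}. Section~\ref{sec:rank} derives the consequences just mentioned, and Section~\ref{sec:conclusion} concludes.

\section{Stresses and zonogons of convex equilateral small polygons}\label{sec:tools}
Identify the plane with $\mathbb{C}$, with real inner product $\ip{\cdot}{\cdot}$. Throughout, $n\ge4$ and $\geo{P}$ is a convex equilateral small $n$-gon with vertices $v_0,\ldots,v_{n-1}$ in counterclockwise order and set of diameters $E$. Its side length is $c=2\sin(t/2)$, where $t\le\pi/n$ by Reinhardt's bound, so $c<1$. Polygons have nonempty interior, but angles equal to $\pi$ are allowed. A vertex with a smaller angle is a \emph{corner}, and $\geo{P}$ is \emph{strictly convex} if all its vertices are corners. The ends of a diameter are always corners.

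A \emph{flex} of $\geo{P}$ is a vector $d\in\mathbb{C}^n$ such that
\begin{equation}\label{eq:flex}
\ip{v_{k+1}-v_k}{d_{k+1}-d_k}=0\quad\text{for all }k,\qquad
\ip{v_k-v_l}{d_k-d_l}\le0\quad\text{for }kl\in E.
\end{equation}
It is \emph{trivial} if it is the velocity of a rigid motion. A \emph{stress} consists of real numbers $\omega_k$ and of numbers $\lambda_{kl}\ge0$, $kl\in E$, the latter not all zero, such that
\begin{equation}\label{eq:stress}
\sum_k\omega_k\ip{v_{k+1}-v_k}{d_{k+1}-d_k}=\sum_{kl\in E}\lambda_{kl}\ip{v_k-v_l}{d_k-d_l}\quad\text{for all }d\in\mathbb{C}^n.
\end{equation}
Equivalently, at each vertex,
\begin{equation}\label{eq:equilibrium}
\omega_{k-1}(v_{k-1}-v_k)+\omega_k(v_{k+1}-v_k)=\sum_{l:\,kl\in E}\lambda_{kl}(v_l-v_k).
\end{equation}
Taking $d=v$ gives $c^2\sum\omega_k=\sum\lambda_{kl}>0$. The \emph{energy} of the stress is
\[
Q(d):=\sum_k\omega_k|d_{k+1}-d_k|^2-\sum_{kl\in E}\lambda_{kl}|d_k-d_l|^2.
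\]
We use the following case of Connelly's theorem on stressed convex polygons.

\begin{theorem}[Connelly~\cite{connelly}]\label{thm:connelly}
Suppose $\geo{P}$ is strictly convex and has a stress with all $\omega_k>0$. Then $Q(d)\ge0$ for all $d\in\mathbb{C}^n$, with equality only if some real affine map of the plane sends each $v_k$ to $d_k$.
\end{theorem}

We also use the description of a polygon by a zonogon and a code, as developed by Mulansky and Potschka~\cite{mulansky}. A \emph{code} is a sequence of signs $\epsilon_j=\pm1$, $j\in\mathbb{Z}$, with $\epsilon_{j+n}=-\epsilon_j$. There are $2^n$ codes. We put $s_j:=(\epsilon_{j-1}-\epsilon_j)/2\in\{-1,0,1\}$.

Let $\geo{P}$ be strictly convex. The boundary of the zonogon $\geo{P}-\geo{P}$ is formed by the $2n$ vectors $\pm(v_{k+1}-v_k)$ sorted by direction. Parallel sides of $\geo{P}$ produce ties, which we break in a centrally symmetric way. We obtain points $z_j$, in counterclockwise order, with $z_{j+n}=-z_j$ and $|z_{j+1}-z_j|=c$. The code of $\geo{P}$ records the sign $\epsilon_j$ with which a side occurs as $z_{j+1}-z_j$. Moreover $z_j=v_{k_j}-v_{l_j}$, where $l_j=k_{j+n}$ and
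\[
(k_{j+1},l_{j+1})=\begin{cases}(k_j+1,l_j)&\text{if }\epsilon_j=1,\\(k_j,l_j+1)&\text{if }\epsilon_j=-1.\end{cases}
\]
We call the segment $v_{k_j}v_{l_j}$ \emph{chord} $j$. It depends only on $j$ modulo $n$. Any two chords meet, since their ends weakly interlace on the boundary of $\geo{P}$. Every diameter is a chord, since it gives an extreme point of the zonogon. Chords $j$ and $j+1$ have a common end $o_j$, and $o_j-o_{j-1}=s_jz_j$. Hence
\begin{equation}\label{eq:closure}
\sum_{j=1}^ns_jz_j=0.
\end{equation}

Conversely, suppose that the vertices $z_j=-z_{j+n}$ of a strictly convex $2n$-gon and a code $\epsilon$ satisfy~\eqref{eq:closure}. Then the vectors $\epsilon_j(z_{j+1}-z_j)$, $1\le j\le n$, sum to zero. They are the sides of a strictly convex $n$-gon without parallel sides that has this zonogon and this code~\cite[Lemma~3.1]{guo}.

A \emph{defect} is an index $a$ modulo $n$ with $\rho_a:=|z_a|<1$. If $D$ is the set of defects, then $|E|=n-|D|$. We call $(\epsilon,D)$ a \emph{pattern} of $\geo{P}$. It determines the cyclically labeled diameter graph. For the problem without the equilateral constraint, Guo and Luo~\cite[Lemma~3.2]{guo} showed that a local maximum without parallel sides has at most one defect.

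\section{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}
Connelly and Whiteley~\cite{whiteley} proved that a strictly convex polygon of bars with interior cables is rigid only if it is first-order rigid. The next lemma adapts their second-order method to local maxima, with straight angles allowed. Its ``if'' part is essentially the criterion of~\cite{ayala}.

\begin{lemma}\label{lem:rigid}
The polygon $\geo{P}$ is locally maximal if and only if all its flexes are trivial. In that case, it is strictly convex and has a stress with all $\omega_k>0$.
\end{lemma}
\begin{proof}
If $\geo{P}$ is not locally maximal, take longer polygons converging to it. Shrink them to side length $c$ and move their first two vertices to $v_0$ and $v_1$. A limit point of their normalized displacements from $\geo{P}$ is a nonzero flex with $d_0=d_1=0$, which is not trivial.

Now let $\geo{P}$ be locally maximal. We claim that
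\begin{equation}\label{eq:second}
\text{for every flex $d$, there is a stress with $Q(d)\le0$.}
\end{equation}
The $n$ equations in~\eqref{eq:flex} are independent, because a relation with coefficients $\omega_k$ would make $\omega_k(v_{k+1}-v_k)$ independent of $k$. So the solutions $f\in\mathbb{C}^n$ of
\[
2\ip{v_{k+1}-v_k}{f_{k+1}-f_k}+|d_{k+1}-d_k|^2=0\quad\text{for all }k
\]
form a nonempty affine space. On it, consider the functions
\[
\Phi_{kl}(f):=2\ip{v_k-v_l}{f_k-f_l}+|d_k-d_l|^2,\qquad kl\in E.
\]

Suppose they are all negative at some $f$. For small $\tau>0$, the polygon $v+\tau d+\tau^2f$ has sides $c+O(\tau^3)$, and each distance in $E$ has dropped by at least a positive constant times $\tau^2$. By the implicit function theorem, a correction of size $O(\tau^3)$ makes all sides equal to $c$. Sort the sides by direction to make the polygon convex. This only permutes sides within a straight piece of the boundary of $\geo{P}$, so it does not move the vertices that come from corners. The result is a convex equilateral polygon near $\geo{P}$ with side $c$ and diameter less than one. Enlarging it contradicts local maximality.

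By separation, there are therefore $\lambda_{kl}\ge0$, not all zero, for which $\sum\lambda_{kl}\Phi_{kl}$ is a nonnegative constant on the affine space. Constancy gives $\omega_k$ satisfying~\eqref{eq:stress}, and the constant is then $-Q(d)$. This proves~\eqref{eq:second}.

For any stress, \eqref{eq:equilibrium} gives $\omega_{k-1},\omega_k\ge0$ if $v_k$ is a corner, and $\omega_{k-1}=\omega_k$ otherwise. Let $d$ be zero at the corners and the outer unit normal at the other vertices. This is a flex, and $Q(d)$ is twice the sum of the values of $\omega$ on the maximal straight pieces containing two or more sides. By~\eqref{eq:second}, some stress has $\omega=0$ on all these pieces.

Consider any such stress, and suppose $\omega_{k-1}=0<\omega_k$. Then $v_k$ and $v_{k+1}$ are corners, and~\eqref{eq:equilibrium} forces a diameter from $v_k$ along the side $v_kv_{k+1}$. This is impossible because $c<1$. Since $\sum\omega_k>0$, all $\omega_k$ are positive. Hence there are no such straight pieces, $\geo{P}$ is strictly convex, and every stress has all $\omega_k>0$.

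Finally, let $d$ be any flex. By~\eqref{eq:second} and Theorem~\ref{thm:connelly}, $d_k=Mv_k+d^*$ with $M$ real linear. By~\eqref{eq:flex} and~\eqref{eq:stress}, the quadratic form $\ip{w}{Mw}$ vanishes on every side and on every diameter with $\lambda_{kl}>0$. By~\eqref{eq:equilibrium}, such a diameter ends at $v_0$. With the two sides at $v_0$, it gives three pairwise nonparallel directions. So the form is zero, $M$ is skew, and $d$ is trivial.
\end{proof}

Let $\geo{P}$ be locally maximal. With equality throughout, the system~\eqref{eq:flex} has rank $2n-3$ by Lemma~\ref{lem:rigid}, and its $n+|E|$ equations are dependent by~\eqref{eq:stress}. Hence $|E|\ge n-2$, that is, $|D|\le2$. By~\eqref{eq:equilibrium}, every vertex lies on a diameter. The diameters form at most two runs of consecutive chords, and each run is connected. This proves (a).

Let $\geo{P}'$ be locally maximal with the same diameter graph, with vertices $v'_k$ and side $c'$. For a stress of $\geo{P}$, Theorem~\ref{thm:connelly} gives
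\[
0\le Q(v')=c'^2\sum\omega_k-\sum\lambda_{kl}=(c'^2-c^2)\sum\omega_k.
\]
Exchanging the two polygons gives $c'=c$. Then $Q(v')=0$, so an affine map sends each $v_k$ to $v'_k$. It preserves lengths in three pairwise nonparallel directions, so it is an isometry. This proves (b).

Call a pair $(\epsilon,D)$ \emph{admissible} if $|D|\le2$, no two elements of $D$ are consecutive modulo $n$, and $s_a\ne0$ for $a\in D$. The last two conditions hold whenever every vertex lies on a diameter. Indeed, shifting $a$ by $n$ if necessary, assume $\epsilon_{a-1}=1$. If $\epsilon_a=1$, then $v_{k_a}$ lies only on chord $a$. If $\epsilon_a=-1$ and $s_{a+1}\ne0$, then it lies only on chords $a$ and $a+1$. Thus a locally maximal polygon has admissible patterns. So does a polygon with connected diameter graph, since it is strictly convex and has $|D|\le1$.

Assume from now on that $\geo{P}$ is strictly convex with an admissible pattern. Cut the zonogon into the triangles $0z_jz_{j+1}$, and let $\alpha_j^\pm$ be the angle at $z_j$ in the triangle $0z_jz_{j\pm1}$. A triangle that involves no defect has sides $1,1,c$ and angle $t$ at the origin. At a defect $a$, two congruent triangles with sides $1,\rho_a,c$ meet. Let $\alpha_a:=\alpha_a^\pm$, let $\beta_a$ be their angle at the origin, and define $p_a$ by
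\begin{equation}\label{eq:p}
\rho_a^2=1-(1-p_a)c^2.
\end{equation}
The laws of cosines and sines give
\begin{equation}\label{eq:angles}
\cos\alpha_a=\frac{p_ac}{2\rho_a},\qquad\sin\beta_a=c\sin\alpha_a,\qquad\cos\alpha_{a-1}^+=\cos\alpha_{a+1}^-=\frac{(2-p_a)c}{2}.
\end{equation}
Convexity at $z_a$ means $p_a\ge0$. Also $p_a<1$ and $\rho_a^2-p_a=(1-p_a)(1-c^2)>0$, so $\sin\alpha_a>\cos(t/2)$. The angle $\beta_a$ is acute because $c<1$. It follows that $t<\beta_a\le\arcsin c$.

Summing the angles at the origin over half of the zonogon gives
\begin{equation}\label{eq:sum}
\pi=nt+2\sum_{a\in D}(\beta_a-t).
\end{equation}
Therefore
\[
\ub{L}_n-L(\geo{P})=2n\left(\sin\frac{\pi}{2n}-\sin\frac t2\right)\le\pi-nt\le4\left(\arcsin\left(2\sin\frac t2\right)-t\right).
\]
The last expression increases with $t$, and $t\le\pi/n$. This proves (c).

For (d), and for the next section, we turn Lemma~\ref{lem:rigid} into a two-dimensional test. Put
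\[
\kappa:=2\tan\frac t2,\qquad\kappa_j:=\cot\alpha_j^++\cot\alpha_j^-,\qquad
W_j:=s_jz_j+\ii\left(o_j\cot\alpha_j^++o_{j-1}\cot\alpha_j^-\right).
\]
Here $\kappa<1$. By~\eqref{eq:angles}, the cotangents are nonnegative and $O(1/n)$. For $j\notin D$ we have $\kappa_j\ge\kappa$, with equality unless $j$ is next to a defect. For $a\in D$,
\begin{equation}\label{eq:kappa}
0\le\frac{\kappa_a}{\kappa\rho_a}=\frac{p_a}{\rho_a^2}\,\frac{\cos(t/2)}{\sin\alpha_a}<1.
\end{equation}
Let $m_j$ be the midpoint of chord $j$. If $s_j\ne0$, then $o_j$ and $o_{j-1}$ are $m_j\pm s_jz_j/2$, so
\begin{equation}\label{eq:W}
W_j=s_jz_j\left(1+\frac{\ii}{2}(\cot\alpha_j^+-\cot\alpha_j^-)\right)+\ii\kappa_jm_j.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose the vectors $W_a$, $a\in D$, are linearly independent over $\mathbb{R}$. Let $y\in\mathbb{C}$ be such that $\mu_j:=\kappa_j/\kappa-\ip{y}{W_j}$ vanishes for $j\in D$. If $\mu_j>0$ for all $j\notin D$, then $\geo{P}$ is locally maximal. If $|D|=2$ and the $\mu_j$ take both signs, then it is not.
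\end{lemma}
\begin{proof}
The formula $\dot z_j=d_{k_j}-d_{l_j}$ maps $\mathbb{C}^n$ modulo translations injectively to the sequences with $\dot z_{j+n}=-\dot z_j$ and $\sum_{j=1}^ns_j\dot z_j=0$. Both spaces have complex dimension $n-1$, so the map is bijective. Write $\dot z_j=(u_j+\ii\psi_j)z_j$, with $u$ and $\psi$ real and $n$-periodic.

The inequalities in~\eqref{eq:flex} say that $u_j\le0$ for $j\notin D$. The equations, divided by twice the area of $0z_jz_{j+1}$, become
\[
\psi_{j+1}-\psi_j=-u_j\cot\alpha_j^+-u_{j+1}\cot\alpha_{j+1}^-.
\]
A periodic solution $\psi$ exists exactly when $\sum\kappa_ju_j=0$. It is then unique up to a constant, which corresponds to a rotation. Summation by parts gives
\[
\sum s_j\dot z_j=\sum u_js_jz_j-\ii\sum(\psi_{j+1}-\psi_j)o_j=\sum u_jW_j.
\]
So there is a nontrivial flex if and only if there is $u\ne0$ with
\[
u_j\le0\quad(j\notin D),\qquad\sum u_jW_j=0,\qquad\sum\mu_ju_j=0.
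\]
In the first case of the lemma, these conditions force $u=0$ outside $D$, and then on $D$. In the second case, choose $u\le0$ outside $D$, not identically zero, with $\sum\mu_ju_j=0$. The two remaining entries can then be chosen so that $\sum u_jW_j=0$.
\end{proof}

Suppose the diameter graph is connected. If $D$ is empty, apply Lemma~\ref{lem:test} with $y=0$. Otherwise $D=\{a\}$. Translate $\geo{P}$ so that $m_a=0$, and put $w:=s_az_a/\rho_a$, so that $W_a=\rho_aw$. We claim that $\ip{w}{W_j}\le\kappa_j/\kappa$ for all $j\notin D$.

If $\ip{w}{s_jz_j}\le0$, this follows from $|o_j|,|o_{j-1}|\le1$ and $\kappa<1$. That covers $s_j=0$. It also covers $j=a\pm1$, because $s_{a\pm1}\in\{0,-s_a\}$. For any other $j$, \eqref{eq:W} reads $W_j=s_jz_j+\ii\kappa m_j$, and the angle $\gamma$ between $w$ and $s_jz_j$ lies in $[t,\pi/2)$. Chord $j$ has length one and meets chord $a$, so $m_j$ is within $\frac12\sin\gamma$ of the line $\mathbb{R}w$. Hence
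\[
\ip{w}{W_j}\le\cos\gamma+\tan\frac t2\sin\gamma=\frac{\cos(\gamma-t/2)}{\cos(t/2)}\le1,
\]
which proves the claim. Take $y=\kappa_aw/(\kappa\rho_a)$. Then $\mu_a=0$, and by~\eqref{eq:kappa}, $\mu_j\ge(1-|y|)\kappa_j/\kappa>0$ for $j\notin D$. This gives (d), and Theorem~\ref{thm:structure} is proved.\qed

\section{Proof of Theorem~\ref{thm:count}}\label{sec:count}
By Theorem~\ref{thm:structure}(b), it is enough to count patterns. We first find which patterns close up to a polygon, then how often this happens, and then which of these polygons pass the test of Lemma~\ref{lem:test}.

Put $\theta:=\pi/n$ and $\zeta:=e^{\ii\theta}$. Let $1/(2n)\le x\le1/2$ and fix $0<\delta<1/10$. Constants in $O(\cdot)$ are absolute. Terms $o(\cdot)$ refer to $n\to\infty$ with $\delta$ fixed, uniformly in everything else. The substitution $(\sigma,\sigma')=(1-p^2,1-q^2)$ gives
\begin{equation}\label{eq:J}
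J(x)\sim\frac14\iint_{\sigma,\sigma'\ge0,\ \sigma+\sigma'\le4x}\sqrt{\sigma\sigma'}\,d\sigma\,d\sigma'=\frac{2\pi}{3}x^3\qquad(x\to0).
\end{equation}
In particular, $J(x)$ has order $x^3$ on the whole range.

Take any admissible pair $(\epsilon,D)$ and any numbers $p_a\in[0,1]$, $a\in D$. Define their \emph{level} by
\[
\chi:=\frac14\sum_{a\in D}(1-p_a^2)\le\frac12.
\]
Regard $\rho_a$ and $\beta_a$ as functions of $t$ through~\eqref{eq:p} and~\eqref{eq:angles}. Since $\sin t=c\sqrt{1-c^2/4}$, we have
\[
\beta_a-t=\frac{c^3}{8}(1-p_a^2)+O(c^5),\qquad\frac{\partial\beta_a}{\partial t}=1+O(c^2).
\]
For large $n$, equation~\eqref{eq:sum} thus has a unique solution $t\in(0,\theta]$, continuous in the $p_a$, and $\pi-nt=\theta^3\chi+O(n^{-5})$. In particular, a polygon with these data satisfies
\begin{equation}\label{eq:gap}
\ub{L}_n-L(\geo{P})=\theta^3\left(\chi+O(n^{-2})\right).
\end{equation}

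Gluing the triangles around the origin produces a centrally symmetric equilateral $2n$-gon with vertices $z_j=\rho_j\zeta^je^{\ii\eta_j}$, where $\rho_j=1$ for $j\notin D$ and $\eta_0=\eta_n=0$. By~\eqref{eq:angles}, it is strictly convex if all $p_a>0$. Suppose $\chi\le x$. Then $1-p_a\le4x$ and
\[
\sum_{j=0}^{n-1}|\eta_{j+1}-\eta_j|\le2(\pi-nt)=O(x/n^3),\qquad
1-\rho_a=\frac{\theta^2}{2}(1-p_a)\left(1+O(n^{-2})\right).
\]
Summation by parts shows that the partial sums of $\sum_{j=1}^ns_j\zeta^j$ are at most $1+\pi/2$ in modulus. A second summation by parts then shows that the factors $e^{\ii\eta_j}$ change the sum by $O(x/n^3)$. Therefore
\begin{equation}\label{eq:approx}
\frac{2}{\theta^2}\sum_{j=1}^ns_jz_j=X-\sum_{a\in D}(1-p_a)s_a\zeta^a+O(x/n),
\end{equation}
where the error is continuous in the $p_a$, and
\[
X=X(\epsilon):=\frac{2}{\theta^2}\sum_{j=1}^ns_j\zeta^j=\frac{\zeta-1}{\theta^2}\sum_{j=1}^n\epsilon_j\zeta^j.
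\]

By~\eqref{eq:closure}, only codes with bounded $X$ can occur. We count them with a local limit theorem, proved by the classical Fourier method~\cite[Chapter~10]{breiman}.

\begin{lemma}\label{lem:llt}
Prescribe at most four of $\epsilon_1,\ldots,\epsilon_n$, and choose the others independently and uniformly. Uniformly over convex sets $K$ in the disk $|z|\le4$,
\[
\Pr(X\in K)=\frac{\pi}{n^3}\left((1+o(1))\operatorname{area}K+O(n^{-3})\right).
\]
\end{lemma}
\begin{proof}
For $\xi\in\mathbb{C}$, we have $\ip{\xi}{X}=\sum_j\epsilon_jr\cos(j\theta+\phi)$ for some $\phi$, where $r=|\xi||\zeta-1|/\theta^2\sim n|\xi|/\pi$. Since $|\cos u|\le e^{-(\sin^2u)/2}$, the characteristic function $\varphi$ of $X$ satisfies
\[
|\varphi(\xi)|\le e^{2-S(r)/2},\qquad S(r):=\sum_{j=1}^n\sin^2\left(r\cos(j\theta+\phi)\right).
\]
For $r\le1$, we have $S(r)\ge2nr^2/\pi^2$.

To treat larger $r$, note that the second difference with integer step $h$ of $r\cos(j\theta+\phi)$ is $-r_h\cos(j\theta+\phi)$, where $r_h:=4r\sin^2(h\theta/2)$. The function $|\sin|$ is subadditive and the summands of $S$ are $n$-periodic, so Minkowski's inequality gives $S(r_h)\le16S(r)$. If $1\le r\le\theta^{-2}$, then $h=\lfloor1/(\theta\sqrt r)\rfloor$ gives $\pi^{-2}\le r_h\le1$. If $r>\theta^{-2}$, then $\pi^{-2}\le r_1\le\theta^2r$. At most three such steps bring any $r\in[1,\theta^{-6}]$ into $[\pi^{-2},1]$. So $\varphi$ is exponentially small in $n$, uniformly for $1\le r\le\theta^{-6}$.

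Let $|w_n|\le5$ and $Y:=n^3(X-w_n)$. If $f$ is continuous and integrable with compactly supported Fourier transform $\hat f$, then
\[
\mathbb{E}f(Y)=\frac{1}{4\pi^2n^6}\int\hat f(\xi/n^3)\,e^{-\ii\ip{\xi}{w_n}}\varphi(\xi)\,d\xi.
\]
Only values of $r$ up to a constant times $n^4$ occur, so the part with $r\ge1$ is exponentially small. In the rest, substitute $\xi=\pi n^{-3/2}\xi'$. The integrand tends to $\hat f(0)e^{-|\xi'|^2/4}$ and is dominated by a fixed Gaussian. Hence $(n^9/\pi)\,\mathbb{E}f(Y)\to\int f$.

Apply this to the products of all characters with $F(u_1,u_2)=(\sin u_1\sin u_2)^2/(u_1u_2)^2$. By L\'evy's continuity theorem, the law of $Y$ weighted by $n^9F/\pi$ converges weakly to Lebesgue measure weighted by $F$. Since $F>0$ on $[0,1]^2$, it follows that $\Pr(Y\in[0,1)^2)\sim\pi/n^9$. The sequence $w_n$ and the prescribed signs were arbitrary, so this estimate is uniform. Finally, approximate $K$ from inside and outside by grid squares of side $n^{-3}$. Only $O(n^3)$ of them meet its boundary.
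\end{proof}

Call a code \emph{typical} if
\begin{itemize}
\item $\left|\sum_{k=0}^{j-1}\epsilon_k\zeta^k\right|\le n^{3/4}$ for $1\le j\le n$;
\item any $\lceil n^{1/4}\rceil$ consecutive integers include some $j$ with $s_j=1$.
\end{itemize}
For a random code, the first condition fails with probability at most $4ne^{-\sqrt n/4}$, by Hoeffding's inequality. The second fails with probability at most $2n(3/4)^{n^{1/4}/2}$, as one sees by looking at every other index. So only $O(2^n/n^{10})$ codes are not typical.

When there are two defects $a$ and $b$, we represent them modulo $2n$ so that $s_a=s_b=1$, and write
\[
p:=p_a,\quad q:=p_b,\quad g:=\cos((a-b)\theta),\quad G:=|g-pq|,\quad H:=\sqrt{(1-p^2)(1-q^2)}.
\]
If $\chi\le x$, then $H\le2x$ and $1-pq\le4x$.

\begin{lemma}\label{lem:elliptope}
Let $\geo{P}$ have an admissible pattern with a typical code, two defects, and level at most $x$. Suppose $|g|\le1-\delta x$ and $|H-G|\ge\delta x$. For $n$ large in terms of $\delta$, the polygon $\geo{P}$ is locally maximal if and only if $G<H$.
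\end{lemma}
\begin{proof}
Move $\geo{P}$ so that $z_0>0$ and $m_0=0$. Then $z_j=\zeta^j+O(n^{-2})$. Since $m_{j+1}-m_j=\epsilon_j(z_{j+1}-z_j)/2$, typicality gives $m_j=O(n^{-1/4})$. By the definition of $W_j$ and~\eqref{eq:W},
\[
W_j=s_j\zeta^j+O(1/n)\quad\text{for all }j,\qquad|W_j|=1+o(1/n)\quad\text{if }s_j\ne0.
\]
At the defects, $W_a=\zeta^a+o(1/n)$ and $W_b=\zeta^b+o(1/n)$. The cosine of the angle between these two vectors is $g'=g+o(x)$, so they are independent and determine the vector $y$ of Lemma~\ref{lem:test}. By~\eqref{eq:kappa}, the inner products of $y$ with $W_a/|W_a|$ and $W_b/|W_b|$ are $p'=p+o(x)$ and $q'=q+o(x)$. Since $(1-g'^2)|y|^2=p'^2+q'^2-2p'q'g'$, we obtain
\[
(1-g'^2)(1-|y|^2)=(1-p'^2)(1-q'^2)-(g'-p'q')^2=H^2-G^2+o\left(x(x+G)\right).
\]
By hypothesis, $|H^2-G^2|\ge\frac12\delta^2x(x+G)$. Also $0<1-g'^2\le2(1-g')=O(x+G)$. So $1-|y|^2$ has the sign of $H-G$, and its absolute value is at least a positive constant times $\delta^2/n$.

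If $G<H$, it follows that $\mu_j\ge1-|y||W_j|>0$ for all $j\notin D$.

If $G>H$, typicality provides an index $j$, neither a defect nor next to one, such that $s_j=1$ and $W_j$ makes an angle $O(n^{-3/4})$ with $y$. Then $\mu_j=1-|y|(1+o(1/n))<0$. The same choice for $-y$ gives a positive $\mu_j$. Lemma~\ref{lem:test} decides both cases.
\end{proof}

We are thus led to the solid
\[
\Omega:=\{(p,q,g):(p,q)\in U_x,\ G\le H\}\subset[1-6x,1]^3,\qquad\operatorname{vol}\Omega=2J(x).
\]
The conditions $|p|,|q|\le1$ and $G\le H$ say that the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $p,q,g$ is positive semidefinite. They define a convex set, on which $|g|\le1$. Hence $\Omega$ is the set difference of two convex sets of diameter $O(x)$, the second being a piece of a cylinder. In a grid of cubes of side $\delta x$, the cubes within distance $2\delta x$ of the boundary of $\Omega$ therefore have total volume $O(\delta x^3)$.

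Call a pattern \emph{good} if it belongs to a locally maximal polygon of level at most $x$. A \emph{triple} $(\epsilon,a,b)$ consists of a code and two residues modulo $2n$, with $s_a=s_b=1$ and $a-b\not\equiv0,\pm1\pmod n$. Each admissible pair with two defects corresponds to exactly two triples. For given $a$ and $b$, the conditions on $\epsilon$ prescribe four signs. The \emph{point} of a triple is $(\hat p,\hat q,g)$, where $\hat p$ and $\hat q$ are the real numbers with
\[
X=(1-\hat p)\zeta^a+(1-\hat q)\zeta^b.
\]
We count in four steps. The main term will have order $x^32^n/n$, so triples whose code is not typical are negligible.

\medskip\noindent\emph{Step 1: degenerate patterns.}
If $|g|>1-2\delta x$, then $|\sin((a-b)\theta)|\le2\sqrt{\delta x}$, which holds for $O(n^2\sqrt{\delta x})$ pairs $(a,b)$. If such a triple is good, \eqref{eq:approx} confines $X$ to a rectangle of size $O(x)\times O(x^{3/2})$ along $\zeta^a$. By Lemma~\ref{lem:llt}, this leaves $O(x^{5/2}2^n/n^3)$ codes. So there are $O(\sqrt\delta\,x^32^n/n)$ such good triples. The same rectangles show that the number of good patterns with at most one defect is $O(x^{5/2}2^n/n^2)=o(x^32^n/n)$.

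\medskip\noindent\emph{Step 2: the points are equidistributed.}
Take a grid cube that is within distance $2\delta x$ of $\Omega$ and on which $|g|\le1-\delta x$. Let $I$ be its projection on the $g$-axis. Each angle $\gamma=k\theta\in(0,\pi)$ with $\cos\gamma\in I$ arises from $4n$ pairs $(a,b)$. For each pair, the point lies in the cube exactly when $X$ lies in a parallelogram in $|z|\le4$ of area $(\delta x)^2\sin\gamma$. This area is at least $(\delta x)^{5/2}$, which dominates $n^{-3}$. Moreover,
\[
\sum_{\cos k\theta\in I}\theta\sin k\theta=\delta x+O(\theta\sqrt x)=(1+o(1))\delta x.
\]
By Lemma~\ref{lem:llt}, the number of triples whose point lies in the cube is
\[
(1+o(1))\cdot4n\cdot2^{n-4}\cdot\frac{\pi}{n^3}\cdot\frac{(\delta x)^3}{\theta}=(1+o(1))\frac{2^n}{4n}(\delta x)^3.
\]

\medskip\noindent\emph{Step 3: the point decides whether a triple is good.}
Consider a triple with a typical code and $|g|\le1-2\delta x$. For $(p,q)\in U_x$, express~\eqref{eq:approx} in the basis $\zeta^a,\zeta^b$. The closure condition~\eqref{eq:closure} becomes
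\[
(p,q)=(\hat p,\hat q)+R(p,q),
\]
where $R$ is continuous and $|R|=O\left(x/(n\sqrt{\delta x})\right)=o(x)$.

If the triple is good, the parameters of its polygon solve this equation, and $G<H+\delta x$ by Lemma~\ref{lem:elliptope}. So its point is within $2\delta x$ of $\Omega$.

Conversely, suppose $\Omega$ contains the closed ball of radius $2\delta x$ about the point. Brouwer's theorem gives a solution $(p,q)$ within $\delta x$ of $(\hat p,\hat q)$. It satisfies $0<p,q<1$ and $H-G\ge\delta x$. By Section~\ref{sec:tools}, it defines a convex equilateral small $n$-gon with this pattern and without parallel sides. That polygon is locally maximal by Lemma~\ref{lem:elliptope}.

Steps 1--3 show that the number of good triples is
\[
\frac{2^n}{4n}\left(\operatorname{vol}\Omega+O(\sqrt\delta\,x^3)+o(x^3)\right),
\]
and that the same estimate holds if polygons with parallel sides are left out. Let $\delta\to0$. The number of good patterns, with or without these polygons, is then asymptotic to $J(x)2^n/(4n)$.

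\medskip\noindent\emph{Step 4: from patterns to polygons.}
Changing the initial vertex of the zonogon and reflecting the plane generate an action of the dihedral group of order $4n$ on patterns. The patterns of a congruence class form a nonempty union of orbits, and a single orbit if there are no parallel sides. By Theorem~\ref{thm:structure}(b), distinct classes of locally maximal polygons have no pattern in common.

The shift by $n$ fixes no code. Every other nonidentity element permutes the positions modulo $n$ with at most two fixed points, so it fixes at most $2^{n/2+1}$ codes. Thus all but $O(n^32^{n/2})$ admissible pairs lie in orbits of size $4n$. It follows that the number of classes of level at most $x$ is asymptotic to $J(x)2^n/(16n^2)$.

\medskip
Every level is at most $1/2$ and $J(1/2)=\pi^2/16$, which gives the formula for $N_n$. By continuity and~\eqref{eq:J}, changing $x\ge1/n$ by $O(n^{-2})$ changes $J(x)$ by a factor $1+o(1)$. So~\eqref{eq:gap} gives the formula for $N_n(x)$. Finally, take $x=1/2$. Steps 1, 3, and 4 show that almost all classes have two defects, no parallel sides, and a pattern with trivial stabilizer. Such a polygon has $n-2$ diameters and no symmetry. Theorem~\ref{thm:count} is proved.\qed

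\section{Shortest local maxima and the rank of $\geo{A}_n$}\label{sec:rank}
We first describe the perimeters of a random local maximum and of a shortest one.

\begin{proposition}\label{prop:law}
Let $\geo{P}$ be chosen uniformly among the $N_n$ locally maximal $n$-gons. Then $n^3(\ub{L}_n-L(\geo{P}))/\pi^3$ converges in distribution to $(2-p^2-q^2)/4$, where $p$ and $q$ are independent with the semicircle density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. The mean and the maximum of $\ub{L}_n-L(\geo{P})$ are asymptotic to $3\pi^3/(8n^3)$ and $\pi^3/(2n^3)$, respectively.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:count}, $N_n(x)/N_n\to16J(x)/\pi^2$, which is the distribution function of $(2-p^2-q^2)/4$. By Theorem~\ref{thm:structure}(c), the normalized differences are at most $1/2+o(1)$. So their means converge, and the limit is $3/8$ because $p^2$ has mean $1/4$. Their maximum tends to $1/2$ because $J(x)<J(1/2)$ for all $x<1/2$.
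\end{proof}

By contrast, the regular small $n$-gon falls short of $\ub{L}_n$ by an amount of order $1/n^2$ when $n$ is even. Theorem~\ref{thm:structure}(a) shows that it is not locally maximal for even $n\ge6$. Neither is Vincze's octagon, which has five diameters~\cite[Figure~3]{bingane}. On the other hand, $\geo{M}_{16}$, $\geo{M}_{32}$, and $\geo{Z}_{32}$ have connected diameter graphs, so they are locally maximal by Theorem~\ref{thm:structure}(d). The same argument extends the certified cases $\geo{A}_{16}$, $\geo{A}_{32}$, and $\geo{A}_{64}$ of~\cite{ayala} to the whole family.

\begin{proposition}\label{prop:rank}
For every $n=2^s$ with $s\ge4$, the polygon $\geo{A}_n$ is locally maximal. As $s\to\infty$, the number of noncongruent locally maximal $n$-gons longer than $\geo{A}_n$ is asymptotic to
\[
\frac{\pi^4}{24}\,\frac{2^n}{n^5}.
\]
\end{proposition}
\begin{proof}
The diameter graph of $\geo{A}_n$ is a spanning tree, made of a path and pendant edges~\cite[Section~3]{bingane}, so Theorem~\ref{thm:structure}(d) applies. By~\cite[Theorem~1]{bingane}, $\ub{L}_n-L(\geo{A}_n)\sim\pi^4/n^4$. For any fixed $0<\eta<1/2$ and large $n$, the required number therefore lies between $N_n((1-\eta)\pi/n)$ and $N_n((1+\eta)\pi/n)$. By Theorem~\ref{thm:count} and~\eqref{eq:J}, these are asymptotic to
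\[
\frac1{16}\cdot\frac{2\pi}{3}\cdot\frac{(1\mp\eta)^3\pi^3}{n^3}\cdot\frac{2^n}{n^2}.
\]
Letting $\eta\to0$ gives the result.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The perimeter of convex equilateral small $n$-gons has asymptotically $\pi^22^n/(256n^2)$ local maxima. Each is determined by its diameter graph, which has one or two components, and each is within $\pi^3/(2n^3)+O(1/n^5)$ of Reinhardt's bound. The distribution of their perimeters was determined down to the scale $1/n^4$ of the polygons $\geo{A}_n$. These polygons are longer than all but a fraction of order $1/n^3$ of the local maxima, yet exponentially many local maxima are longer still.

\end{document}
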